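# Causal Inference from a Single Community Without Bounds on Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** One community of $N$ causally connected units is followed over a fixed number of waves. Given the past, the units give independent binary responses, governed by a common regression function of a $p$-dimensional summary of that past. We study the mean outcome under a stochastic intervention, assuming no bound on degrees and no mixing of the observed data. The regression functions are Hölder of order $s>p/2$ and bounded away from 0 and 1, and the observed summaries cover their range. We first show that such a study is asymptotically worth at least a constant multiple of $N$ independent observations.

Our main finding is that the smoothness of the target is controlled by one scalar random variable, the community outcome under the intervention. If that outcome has a Cramér expansion of order $r\in[2,4]$ throughout a neighborhood of the truth, then the target is automatically differentiable with a remainder of order $2-2/r$, up to logarithms. If the pooled counterfactual summaries are also not too concentrated, a one-step estimator converges at rate $N^{-1/2}+N^{-(2-2/r)s/(2s+p)}$, up to logarithms. For large enough constants in these conditions, there are networks on which no estimator is faster. For $r=4$, the threshold for root-$N$ inference is therefore a regression rate of $N^{-1/3}$, in place of the familiar $N^{-1/4}$. In the root-$N$ regime we give valid confidence intervals, and we prove efficiency when the design and the gradient stabilize.

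**Keywords:** networks; causal inference; stochastic intervention; efficient influence curve; sample splitting; minimax rate

## 1 Introduction and motivation

Van der Laan [1] asked whether the effect of a community level intervention can be learned from a single community. In his model, each unit responds to a summary of the observed past through a conditional distribution shared by all units. He proved asymptotic normality of a targeted estimator for one treatment time and a bounded number of friends. He conjectured local asymptotic normality of the longitudinal model, and posed the problem of summaries that involve an unbounded number of units.

On a general network, two things could go wrong. The data could carry little information, because all units depend on one another. Or the target could be an irregular function of the shared conditional distribution, because small changes in individual behavior propagate through the community. We address both for binary responses and Hölder regression functions of order $s>p/2$, where $p$ is the dimension of the summary.

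The first problem does not arise if the observed summaries cover their range. One can then extract order $N$ independent observations from the network. One can also extract a pilot sample that behaves as if it had been collected before the study (Theorem 1).

For the second problem, imagine running the intervention on the whole community and recording its outcome $Z$. Suppose that, for every regression function near the truth, $Z$ has tails like those of an average of independent variables. This assumption concerns each regression function separately, and it does not mention ties. Nevertheless, it forces the mean of $Z$ to be differentiable, with a remainder of order $3/2$ in every direction, up to logarithms (Theorem 2).

With a pooled positivity condition, this gives root-$N$ confidence intervals on every such network when $s>p$ (Theorem 4). The threshold is sharp: for $s<p$ and large enough constants in the assumptions, some such networks admit no root-$N$ estimator (Theorem 5). The same construction shows that a central limit theorem for $Z$ is not enough to improve on the rate of the regression itself. For the common case of weighted averages over friends, we also prove a remainder bound that needs no tail condition (Theorem 3).

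These results have restrictions. We condition on baseline data, fix the number of observed waves, and treat $s$ as known. Our positivity conditions are stronger than a bounded ratio of pooled densities. We rely on smoothness and do not claim double robustness.

### 1.1 A bibliographic remark and relation to earlier work

Sofrygin and van der Laan [2] developed the point-treatment theory of [1]. Ogburn et al. [3] allowed a maximal degree $o(\sqrt N)$ at one treatment time, along with some latent dependence, which we exclude. The closest longitudinal work is Bibaut et al. [4]. They derived the canonical gradient for general summaries and analyzed estimators under mixing conditions, noting that the usual sample splitting is unavailable. Li and Liu [5] obtained longitudinal double robust inference under localization and network dependence conditions. Li and Wager [6] treated growing degrees at one time-point under a random graph model. Recent justifications of sample splitting on networks [7, 8] use weak dependence or stability conditions.

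Several of our tools come from elsewhere. The threshold $s>p/2$ is familiar from asymptotic equivalence for regression [9, 10], and Theorem 1 uses the coin simulation of Nacu and Peres [11]. Van der Vaart [12] showed that the existence of suitable regular estimators implies differentiability. Theorem 2 is a quantitative relative of that result, valid far beyond contiguous alternatives. Error bounds in terms of the variance of a counterfactual outcome appear in reinforcement learning [13].

Lower bounds built from bumps at separated points appear in Nemirovski [14] and Koltchinskii and Zhilova [15]. Our task is to realize such a functional in a network whose outcome satisfies the Cramér condition. Approximating each wave by its own normal variable follows work on batched experiments [16].

### 1.2 Organization of article

**Section 2** defines the estimation problem. **Section 3** compares one network with independent observations. **Section 4** establishes differentiability of the target. **Section 5** presents the estimator and statistical inference. **Section 6** gives the lower bound. **Section 7** concludes. The proofs are in the Appendix.

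## 2 Formulation of estimation problem

**Data and statistical model:** Baseline covariates and ties are fixed. We observe
$$O=(A(0),L(1),\ldots,A(T-1),L(T)),\qquad L(t)\in\{0,1\}^N .$$
The node $A(t)$ contains the treatments and anything else generated between waves, such as changes in ties. Its conditional law $g$ given the past is arbitrary and may be unknown. Let $\mathcal F_t$ be the past just before $L(t)$. Given $\mathcal F_t$, the responses $L_i(t)$ are independent, with
$$P(L_i(t)=1\mid\mathcal F_t)=Q_{0,t}(C_{t,i}).\tag{1}$$
The summary $C_{t,i}$ is a known function of the past and may involve all $N$ units. It takes values in $\mathcal C=\mathcal D\times[0,1]^p$, where $\mathcal D$ is a finite set of labels.

Fix $s>p/2$, $H\ge1$ and $0<\kappa\le1/8$. Let $\mathcal H$ consist of all $Q=(Q_1,\ldots,Q_T)$ with values in $[2\kappa,1-2\kappa]$ and Hölder norm of order $s$ at most $H$ for each label. We assume $Q_0\in\mathcal H$. Let $\mathcal N$ be the set of all measurable $Q$ with $\|Q-Q_0\|_\infty\le\kappa$.

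**Target parameter:** Replace $g$ by a known stochastic intervention $g^*$, and $Q_0$ by $Q$. We call the result the *counterfactual experiment* and write $E_Q^*$ for its expectation. Let $Z\in[0,1]$ be a community outcome, such as $\bar Y=N^{-1}\sum_iL_i(T)$. The target is
$$\Psi(Q)=E_Q^*Z,\qquad\psi_0=\Psi(Q_0).$$
Under the causal assumptions of [1], $\psi_0$ is the counterfactual mean. Since $g^*$ specifies all of $A$, any tie changes included in $A$ follow a known rule in this experiment.

Except in Theorem 3, we use only the following structure. The experiment makes at most $BN$ successive draws $\xi_j\sim\mathrm{Bernoulli}(Q_{t_j}(z_j))$, for a constant $B$. The choice of $(t_j,z_j)$ and the output $Z$ are determined by earlier draws and by randomization that does not involve $Q$.

**Gradient and remainder:** Write $v_t=Q_t(1-Q_t)$. The derivative of $\Psi$ in a bounded direction $\delta$ is
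$$\nu_Q(\delta)=E_Q^*\Big[(Z-\Psi(Q))\sum_j\frac{\delta_{t_j}(z_j)}{v_{t_j}(z_j)}\{\xi_j-Q_{t_j}(z_j)\}\Big]=\sum_t\int\delta_t\,d\nu_{t,Q}.\tag{2}$$
This defines finite signed measures $\nu_{t,Q}$. Like $\Psi(Q)$, they are known once $Q$ is specified. The remainder is
$$R(Q',Q)=\Psi(Q')-\Psi(Q)-\nu_Q(Q'-Q).$$

**Cubes and cells:** Fix $1/(2s)<\beta'<\beta<1/p$. A *cube* $I$ is a label together with a dyadic subcube of $[0,1]^p$, and $|I|$ is its probability under the uniform law on $\mathcal C$. It is *admissible* if its side is at least $N^{-\beta}$. The *cells* are the cubes whose side $b$ lies in $(N^{-\beta'}/2,N^{-\beta'}]$. Thus $Nb^{2s}\to0$ and $Nb^p\to\infty$, both polynomially. We measure the size of the gradient by
$$V(Q)^2=\sum_t\sum_{\text{cells }I}|\nu_{t,Q}|(I)^2/|I|.$$

The positivity condition in [1] bounds the ratio of the pooled counterfactual and observed densities of the summaries. We use a separate condition for each density.

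**Coverage condition:** With probability tending to 1, at every wave, every admissible cube $I$ contains at least $N|I|/B$ of the observed summaries.

**Load condition:** For every $Q\in\mathcal N$, every $t$ and every cell $I$, the expected number of counterfactual draws with $t_j=t$ and $z_j\in I$ is at most $BN|I|$.

The event in the coverage condition can be checked in the data. It fails, for example, if a real coordinate of the summary is the same for all units.

Constants $c,C$ depend only on the fixed quantities in our assumptions. The network, $g$, $g^*$ and $Q_0$ may change with $N$, unless stated otherwise.

## 3 Comparison of one network with independent observations

Let $\mathcal E_n$ be the experiment that provides, independently for each $t$, $n$ i.i.d. pairs $(z,\xi)$ with $z$ uniform on $\mathcal C$ and $\xi\mid z\sim\mathrm{Bernoulli}(Q_{0,t}(z))$.

**Theorem 1** *Assume the coverage condition. The randomized maps below do not depend on $Q_0$.*

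**(a) Extraction:** *A map of $O$ reproduces $\mathcal E_{\lfloor cN\rfloor}$ up to $o(1)$ in total variation.*

**(b) Converse:** *Suppose also that, with probability tending to 1, no cell $I$ holds more than $BN|I|$ observed summaries at any wave. Then a map of $\mathcal E_{\lceil CN\rceil}$, which may use $g$, reproduces $O$ up to $o(1)$ in total variation.*

**(c) Sample splitting:** *At each wave one can reserve an $\mathcal F_t$-measurable set of units, with $O(N|I|/\log N)$ in each cell, and compute from their responses a sample $S$ with the following property. The law of $(O,S)$ is within $o(1)$ in total variation of a law $P'$ under which:*

- *$S$ is distributed as $\mathcal E_{\lfloor N/\log N\rfloor}$;*
- *given $S$ and $\mathcal F_t$, the unreserved responses at wave $t$ are independent and satisfy (1).*

On a class where these assumptions hold uniformly, fix any target and any bounded loss. By (a) and (b), the minimax risk lies between those for $CN$ and $cN$ independent observations, up to $o(1)$.

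Part (c) addresses a different difficulty. Responses at one wave determine the summaries at the next, so a regression fitted to a later wave can depend on all earlier responses. The sample $S$ asymptotically removes that dependence.

## 4 Differentiability of the target parameter

### 4.1 A condition on the community outcome alone

**Cramér condition of order $r\in[2,4]$:** For every $Q\in\mathcal N$ there are numbers $a_2(Q),a_3(Q)\in[-K,K]$ such that, for $|\lambda|\le1$,
$$\Big|\log E_Q^*e^{\lambda N(Z-\Psi(Q))}-N\{a_2(Q)\lambda^2+a_3(Q)\lambda^3\}\Big|\le K(1+N|\lambda|^r).\tag{3}$$

No continuity of $a_2$ or $a_3$ is assumed. For $r=2$, the condition says that $\sqrt N(Z-\Psi(Q))$ is sub-Gaussian. For $r=4$, it is satisfied by averages of bounded independent variables.

The case $r=4$ also includes $\bar Y$ when the counterfactual outcomes have a dependency graph of bounded degree. Indeed, the $m$th cumulant of their sum is then at most $Nm!C^m$ in absolute value [17, Chapter 9]. This gives (3) for small $|\lambda|$, and the remaining range is trivial because $Z$ is bounded.

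Section 6 gives examples in which every unit depends on the whole community through threshold rules. The condition does exclude experiments in which one random event moves $Z$ by a constant amount.

**Theorem 2** *Assume the Cramér condition of order $r$, and let $\gamma=2-2/r$. For all $Q,Q'$ within $\kappa/8$ of $Q_0$ in supremum norm,*
$$|R(Q',Q)|\le C(\log N)^3\,\|Q'-Q\|_\infty^{\gamma}.\tag{4}$$
*If the load condition also holds, then $\sup_{Q\in\mathcal N}V(Q)\le C$.*

The reason is that the logarithm of a moment generating function cannot be very concave in $Q$. This is a one-sided constraint, but it holds for both signs of $\lambda$. The term linear in $\lambda$, which is $\Psi$, is therefore constrained from both sides. The proof must show that an irregular variance cannot compensate for too much curvature in the mean.

### 4.2 Summaries that average over arbitrarily many friends

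Suppose that the counterfactual experiment is the $T$-wave study under $g^*$, with binary treatments that are independent across units given the past. For a function $F$ of the binary nodes, let $\partial_jF$ be its change when node $j$ goes from 0 to 1. Put
$$|F|_1=\sum_j\|\partial_jF\|_\infty,\qquad|F|_2=\sum_{j,k}\|\partial_j\partial_kF\|_\infty.$$

**Averaging condition:** The bound $|F|_1+|F|_2\le K$ holds for $Z$, each treatment probability, each real coordinate of each summary, and each indicator of a summary's label.

A weighted average over any number of friends satisfies this bound with $K=1$. A bounded function of a bounded number of nodes also qualifies. There is no limit on how many units may depend on a given unit.

**Theorem 3** *Assume the averaging condition and $s>2$. For all $Q,Q'\in\mathcal H$,*
$$|R(Q',Q)|\le C\|Q'-Q\|_\infty^{2-1/s},\qquad|\nu_{t,Q}|\le\sum_i\pi_{t,i}h^*_{t,i},\qquad\sum_i\pi_{t,i}\le C.$$
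*Here $h^*_{t,i}$ is the counterfactual law of $C_{t,i}$. The influence $\pi_{t,i}$ is the largest change, caused by flipping $L_i(t)$, in the conditional mean of $Z$ given the data through wave $t$.*

Under the load condition, Cauchy–Schwarz gives $V(Q)^2\le BN\sum_{t,i}\pi_{t,i}^2$. Any one unit adds at most $C\pi_{t,i}b^{-p/2}$ to $V(Q)$ at wave $t$. Thus $V(Q)$ stays bounded if ordinary units have influence $O(1/N)$ and a fixed number of hubs have influence $O(b^{p/2})$. The latter is polynomially larger than $N^{-1/2}$.

## 5 Asymptotics of the estimator and statistical inference

**Pilot:** Fit a piecewise polynomial regression to the sample $S$ of Theorem 1(c), at the usual bandwidth for supremum norm loss [18]. Let $Q_N$ be a closest element of a finite $1/N$-net of $\mathcal H$. Then
$$\|Q_N-Q_0\|_\infty=O_P(\epsilon_N),\qquad\epsilon_N=(\log^2N/N)^{s/(2s+p)}=o(N^{-1/4}).\tag{5}$$

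**One-step estimator:** For each wave and cell, regress the unreserved responses on the polynomials of degree less than $s$ by least squares. Call this undersmoothed fit $\hat Q_N$, and define
$$\psi_N=\Psi(Q_N)+\nu_{Q_N}(\hat Q_N-Q_N).$$
By linearity, $\nu_{Q_N}(\hat Q_N)=N^{-1}\sum_{t,i}w_{t,i}L_i(t)$, with weights given in (12) below. Set
$$\sigma_N^2=N^{-1}\sum_{t,i}w_{t,i}^2\,\{Q_{N,t}(1-Q_{N,t})\}(C_{t,i}).$$

Let $\mathcal H_N=\{Q\in\mathcal H:\|Q-Q_0\|_\infty\le N^{-1/4}\}$. For a signed measure $m$, let $[m]$ denote its histogram density on the smallest admissible cubes. Densities and unmarked integrals refer to the uniform law on $\mathcal C$.

**Theorem 4** *Assume the coverage condition. Assume also that $V$ is bounded on $\mathcal H_N$, uniformly in $N$, and that (4) holds on $\mathcal H_N$ for some $\gamma\in[1,2]$. By Theorem 2, the last two assumptions follow from the Cramér and load conditions, with $\gamma=2-2/r$.*

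**(a) Rate:** *We have $\psi_N-\psi_0=O_P(N^{-1/2}+\epsilon_N^\gamma\log^3N)$.*

**(b) Confidence interval:** *If $2(\gamma-1)s>p$, then*
$$\psi_N\pm\sqrt{\chi^2_{T,1-\alpha}/N}\,\big(\sigma_N+1/\log N\big)$$
*has length $O_P(N^{-1/2})$ and asymptotic coverage at least $1-\alpha$.*

**(c) Efficiency:** *Suppose $2(\gamma-1)s>p$, and that $Q_0$ is fixed and interior to $\mathcal H$. Suppose that, for nonrandom functions $\bar h_t$ and $\rho_t$,*

- *the histogram of the empirical law of $(C_{t,i})_i$ converges to $\bar h_t$ in $L^1$, in probability;*
- *$\sup_{Q\in\mathcal H_N}\|[\nu_{t,Q}]-\rho_t\|_2\to0$.*

*Then $\sqrt N(\psi_N-\psi_0)\Rightarrow N(0,\sigma^2)$ and $\sigma_N\to\sigma$ in probability, where*
$$\sigma^2=\sum_t\int\frac{\rho_t^2}{\bar h_t}\,Q_{0,t}(1-Q_{0,t}).$$
*With $g$ held fixed, the model is locally asymptotically normal, $\psi_N$ is regular, and $\sigma^2$ is the bound in the convolution theorem.*

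Part (b) allows the observed design to remain random in the limit. This is why it uses a chi-square quantile, and in (c) the normal quantile suffices. For $T=1$ and $Z=\bar Y$, $\rho_1$ is the pooled counterfactual density, and $\rho_1/\bar h_1$ has the form of the clever covariate of [1].

Given coverage and bounded $V$, the resulting smoothness requirements are as follows.

| Source of the remainder bound | $\gamma$ | Root-$N$ inference holds if |
|---|---|---|
| Cramér condition, $r=4$ | $3/2$ | $s>p$ |
| Cramér condition, $r=3$ | $4/3$ | $s>3p/2$ |
| Averaging condition | $2-1/s$ | $s>\max(2,1+p/2)$ |

## 6 The rate under the Cramér condition cannot be improved

**Theorem 5** *Let $r\in[2,4]$, $\gamma=2-2/r$ and $s>p/2$. For sufficiently large $B$ and $K$, there is a sequence of two-wave randomized studies, with known $g$ and $Z=\bar Y$, in which the coverage, load and Cramér conditions hold uniformly over $Q_0\in\mathcal H$, and*
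$$\liminf_{N\to\infty}\ \inf_{\hat\psi}\ \sup_{Q_0\in\mathcal H}P_{Q_0}\Big(|\hat\psi-\psi_0|\ge c\big\{N^{-1/2}+N^{-\gamma s/(2s+p)}\big\}\Big)\ge\frac14.$$
*Moreover, $\sqrt N(Z-\Psi(Q))$ is asymptotically normal in the counterfactual experiment, uniformly over $Q\in\mathcal H$.*

Theorems 4 and 5 determine the worst-case minimax rate over this class of networks, up to logarithms. For $r=4$ and $p/2<s<p$, the regression can be estimated faster than $N^{-1/4}$ and the gradient has bounded norm, yet no root-$N$ estimator exists. For $r=2$, the outcome is sub-Gaussian and asymptotically normal, yet no estimator beats the regression rate $N^{-s/(2s+p)}$.

## 7 Summary and concluding remarks

In the model considered here, smoothness and coverage suffice to handle all dependence in the observed data. The remaining difficulty is the regularity of the target. That can be controlled through the tails of the counterfactual outcome alone, and we found the rate that such control guarantees, up to logarithms.

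We have not determined whether expansions of order $r>4$ improve the minimax rate, or what happens exactly at $2(\gamma-1)s=p$. The networks in Theorem 5 are artificial, and particular networks can be much easier, as Theorem 3 shows. Continuous responses and a growing number of observed waves are not covered.

# Appendix

## Introduction to Appendix

We prove the five theorems in order, taking $N$ large throughout.

Let $\phi$ be a vector of orthonormal polynomials on $[0,1]^p$ spanning those of degree less than $s$, with first entry 1. Let $\phi_I$ be its rescaled copy on a cell $I$. By uniform continuity, there is a fixed power of two $k$ with the following property. If $I$ is cut into $k^p$ equal *subcubes* and one point $z_j$ is chosen in each, then
$$k^{-p}\sum_j\phi_I(z_j)\phi_I(z_j)^\top\succeq\tfrac12\mathrm{Id}.\tag{6}$$
These subcubes are admissible. On each cell, $Q_{0,t}$ is within $Cb^s$ of a polynomial in the span of $\phi_I$.

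## Proof of Theorem 1

We use the following result [11, Theorem 2 and Proposition 21]. Let $f$ be real analytic on a closed interval $J\subset(0,1)$, with values in $(0,1)$. Then there is an algorithm that turns independent coins of unknown bias $y\in J$ into one coin of bias $f(y)$. The number of coins it uses has exponential tails, uniformly in $y$.

**Lemma 1** *There is $c_1>0$ with the following property. Suppose that each subcube holds $n_0=O(Nb^p)$ responses at given summaries, all independent with means given by $Q_{0,t}$. Take any list of query points $z$, with at most $c_1n_0$ in each cell. A randomized rule not involving $Q_0$ produces answers whose law is within*
$$O\big((Nb^{2s})^{1/2}+b^{-p}e^{-cn_0}\big)$$
*in total variation of independent $\mathrm{Bernoulli}(Q_{0,t}(z))$ variables.*

**Proof.** Divide the responses in each cell into $n_0$ blocks, each with one response per subcube. The least squares fit of a block at $z$ is $F=\sum_j\ell_j(z)L_j$. By (6), $\sum_j|\ell_j(z)|\le M:=2\sup|\phi|^2$. The fit reproduces polynomials, so $EF=Q_{0,t}(z)+O(b^s)$.

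Toss a coin with probability $1/2+F/(4M)$. Its unconditional bias lies in $[1/4,3/4]$ and is within $Cb^s$ of
$$y(z)=1/2+Q_{0,t}(z)/(4M).$$
To answer the query $z$, feed such coins, each from a fresh block, to the algorithm for $f(y)=4M(y-1/2)$. Answer arbitrarily if the blocks run out.

If the coins had bias exactly $y(z)$, the answers would be exact unless the blocks ran out. For small $c_1$, the exponential tails and Chernoff's bound give this event probability at most $e^{-cn_0}$ in each cell.

At most $O(N)$ coins are tossed. By the chain rule, the Kullback–Leibler divergence between the actual and the exact coins is $O(Nb^{2s})$. Pinsker's inequality completes the proof. □

**Parts (a) and (c).** Let $n=\lfloor cN\rfloor$ or $n=\lfloor N/\log N\rfloor$. At wave $t$, reserve the $n_0=\lceil2n|I|/c_1\rceil$ units of smallest index in each subcube. Coverage makes this possible for small $c$. If coverage fails, reserve nothing and give an arbitrary output.

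Draw $n$ uniform query points. With probability tending to 1, no cell receives more than $2n|I|$. Let $S_t$ be the queries together with the answers from Lemma 1. On the coverage event, the conditional law of $S_t$ given $\mathcal F_t$ is uniformly within $o(1)$ of the desired i.i.d. law $\Pi_t$.

The joint law of $(O,S)$ can be generated wave by wave in the following order:

1. Draw $A(t-1)$ given the observed past.
2. Draw $S_t$ given $\mathcal F_t$.
3. Draw the reserved responses given $S_t$ and $\mathcal F_t$.
4. Draw the unreserved responses according to (1).

Define $P'$ by drawing $S_t$ from $\Pi_t$ in step 2, using any version of the conditional law in step 3. Coupling the two constructions wave by wave shows that their total variation distance is $o(1)$. Since $\Pi_t$ does not depend on the past, under $P'$ all the $S_t$ can be drawn before the study starts. This proves (a) and (c).

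**Part (b).** For large $C$, with probability tending to 1, each sample in $\mathcal E_{\lceil CN\rceil}$ has at least $\lceil BN|I|/c_1\rceil$ points in every subcube. Simulate the study, drawing $A$ from $g$ and obtaining each wave of responses from Lemma 1. Couple wave by wave as before. □

## Proof of Theorem 2

**Step 1: the gradient.** Taking $\lambda=\pm N^{-1/2}$ in (3) gives $E_Q^*\cosh\{\sqrt N(Z-\Psi(Q))\}\le C$. Hence $\mathrm{Var}_Q^*Z\le C/N$ on $\mathcal N$. The sum in (2) is a martingale, so Cauchy–Schwarz yields
$$\nu_Q(\delta)^2\le\frac CN\,E_Q^*\sum_j\delta_{t_j}(z_j)^2.\tag{7}$$
In particular, $|\nu_Q(\delta)|\le C\|\delta\|_\infty$, which proves (4) for $r=2$.

Now take $\delta_t$ on the cell $I$ to be $|\nu_{t,Q}|(I)/|I|$ times the sign of $\nu_{t,Q}$ in its Hahn decomposition. Under the load condition, (7) becomes $V(Q)^4\le CV(Q)^2$. This proves the last assertion of the theorem.

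**Step 2: a one-sided inequality.** Let $r>2$ and $\|\delta\|_\infty=1$. For $|u|\le\kappa/2$ we have $Q+u\delta\in\mathcal N$. Write $\psi(u)$, $a_2(u)$, $a_3(u)$ and $E_u^*$ for the quantities at $Q+u\delta$, and put
$$\Delta_hf(u)=f(u+h)+f(u-h)-2f(u).$$

The likelihood $p_u$ of a path of the experiment depends on $u$ through at most $BN$ factors. Each is affine in $u$, is at least $\kappa$, and has slope at most 1 in absolute value. Thus $p_u\exp\{BNu^2/(2\kappa^2)\}$ is log-convex in $u$. By Hölder's inequality, integration against $e^{\lambda NZ}$ preserves log-convexity. Hence
$$\Delta_h\big\{N^{-1}\log E_u^*e^{\lambda NZ}\big\}\ge-Bh^2/\kappa^2\quad\text{for every real }\lambda.$$

Set $h_0=N^{-1/2}$, $\tilde h=\max(h,h_0)$ and $\lambda=\tilde h^{2/r}$. Applying (3) at $x\lambda$ gives, for all $|x|\le1$,
$$x\lambda\,\Delta_h\psi+x^2\lambda^2\Delta_ha_2+x^3\lambda^3\Delta_ha_3\ge-C\tilde h^2.\tag{8}$$

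**Step 3: the variance term.** Adding (8) at $x=1$ and $x=-1$ gives $\Delta_ha_2\ge-C\tilde h^{2-4/r}$. For the opposite bound, use the identity
$$\Delta_{2h}a_2(u)=2\Delta_ha_2(u)+\Delta_ha_2(u+h)+\Delta_ha_2(u-h).$$
For $|u|\le\kappa/4$ and $h\le\kappa/8$, it implies
$$\Delta_ha_2(u)\le\tfrac12\Delta_{2h}a_2(u)+C\tilde h^{2-4/r}.$$
Iterate until $2^mh\in(\kappa/8,\kappa/4]$, and use $|a_2|\le K$. This gives
$$\Delta_ha_2(u)\le Ch+C\sum_{j<m}2^{-j}\max(2^jh,h_0)^{2-4/r}.$$
The terms with $2^jh\le h_0$ form a geometric series. There are $O(\log N)$ other terms, and each is at most $\tilde h^{2-4/r}$ because $2-4/r\le1$. Therefore
$$\lambda^2|\Delta_ha_2(u)|\le C\tilde h^2\log N,\qquad|u|,h\le\kappa/4.$$

**Step 4: the mean term.** Using (8) at $\pm x$, we now have
$$|x\lambda\Delta_h\psi+x^3\lambda^3\Delta_ha_3|\le C\tilde h^2\log N.$$
Eight times the expression inside the absolute value at $x=1/2$, minus its value at $x=1$, equals $3\lambda\Delta_h\psi$. Thus
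$$|\Delta_h\psi(u)|\le C\tilde h^\gamma\log N,\qquad|u|,h\le\kappa/4.\tag{9}$$

**Step 5: steps smaller than $h_0$.** Let $s_j$ be the summands of the score in (2), evaluated at $Q+u\delta$. The function $\psi$ is a polynomial, and for complex $\zeta$,
$$\psi(u+\zeta)-\psi(u)=E_u^*\Big[(Z-\psi(u))\prod_j(1+\zeta s_j)\Big].$$
Given the past, $|1+\zeta s_j|^2$ has mean at most $1+2|\zeta|^2/\kappa$. By Cauchy–Schwarz, the display is at most $Ch_0$ in modulus when $|\zeta|\le2h_0$.

Consider $f(x)=\Delta_{xh_0}\psi(u)$. It is bounded by $Ch_0$ on the complex disc of radius 2, and by $Ch_0^\gamma\log N$ on $[-1,1]$. By Cauchy's estimates, its Taylor polynomial $f_m$ of degree $m=\lceil\log_2N\rceil$ is within $Ch_0/N$ of $f$ on $[-1,1]$.

Bernstein's inequality for the trigonometric polynomial $f_m(\sin\vartheta)$ gives $|f_m''(0)|\le m^2\sup_{[-1,1]}|f_m|$. Since $f_m''(0)=2h_0^2\psi''(u)$, we obtain
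$$|\psi''(u)|\le Ch_0^{\gamma-2}\log^3N,\qquad|u|\le\kappa/4.$$
Together with (9), this shows that
$$|\Delta_h\psi(u)|\le Ch^\gamma\log^3N,\qquad|u|,h\le\kappa/8.\tag{10}$$

**Step 6: the remainder.** Take $h=\|Q'-Q\|_\infty\le\kappa/4$ and $\delta=(Q'-Q)/h$. Telescoping the difference quotients gives
$$\psi(h)-\psi(0)-h\psi'(0)=\sum_{j\ge1}2^{j-1}\Delta_{h/2^j}\psi(h/2^j).$$
Since $\gamma>1$, (10) bounds this sum by $Ch^\gamma\log^3N$. □

## Proof of Theorem 3

Extend functions of binary nodes multilinearly to the solid cube. The partial derivatives of the extension are bounded by the corresponding discrete derivatives. Conversely, discrete derivatives of any smooth function are averages of its partial derivatives.

The chain rule therefore gives the following bounds. Suppose $|f_a|_1\le K_1$ and $|f_a|_2\le K_2$ for all $a$. Suppose the supremum norms of the first and second partial derivatives of $\Phi$ sum to at most $M_1$ and $M_2$, respectively. Then
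$$|\Phi(f)|_1\le M_1K_1,\qquad|\Phi(f)|_2\le M_1K_2+M_2K_1^2.\tag{11}$$

Put $\delta=Q'-Q$ and consider $Q+u\delta\in\mathcal H$ for $0\le u\le1$. Write each regression as a sum over labels of an indicator times a $C^2$ function. By (11), every node's success probability $q_i(x)$, as a function of the past $x$, satisfies $|q_i|_1+|q_i|_2\le C$. Similarly, $|\delta_t(C_{t,i})|_1\le C\|\delta\|_{C^1}$.

Integrating out one round of treatments or responses is the operator
$$\mathsf PF(x)=F(x,q_1(x),\ldots,q_N(x)).$$
It does not increase the supremum norm. By (11), $|\mathsf PF|_1\le C|F|_1$ and $|\mathsf PF|_2\le C(|F|_1+|F|_2)$. For a response round, its derivatives in $u$ are
$$\mathsf P'F=\sum_i\delta_t(C_{t,i})\,\mathsf P\partial_iF,\qquad\mathsf P''F=\sum_{i,j}\delta_t(C_{t,i})\delta_t(C_{t,j})\,\mathsf P\partial_i\partial_jF,$$
where the sums run over the nodes of that round. Consequently,
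$$\|\mathsf P'F\|_\infty\le\|\delta\|_\infty|F|_1,\qquad\|\mathsf P''F\|_\infty\le\|\delta\|_\infty^2|F|_2,\qquad|\mathsf P'F|_1\le C\|\delta\|_{C^1}(|F|_1+|F|_2).$$

Now $\Psi(Q+u\delta)$ is a product of $2T$ such operators applied to $Z$. Each term of its second derivative contains one $\mathsf P''$ or two factors $\mathsf P'$, so it is at most $C\|\delta\|_\infty\|\delta\|_{C^1}$. The interpolation inequality $\|\delta\|_{C^1}\le C\|\delta\|_\infty^{1-1/s}\|\delta\|_{C^s}^{1/s}$ proves the remainder bound.

Finally, let $F$ be the conditional mean of $Z$ after wave $t$, so that $\pi_{t,i}=\|\partial_iF\|_\infty$. The formula for $\mathsf P'F$ gives the bound on $|\nu_{t,Q}|$, and $\sum_i\pi_{t,i}\le|F|_1\le C$. □

## Proof of Theorem 4

By Theorem 1(c), it suffices to work under $P'$.

**The pilot.** With $n=\lfloor N/\log N\rfloor$, use least squares on cubes of side $h\asymp(\log n/n)^{1/(2s+p)}$. With probability tending to 1, each of their $k^p$ subcubes holds order $nh^p$ points. By (6), the regression weights are then $O(1/(nh^p))$. The bias is $O(h^s)$. Hoeffding's inequality and a union bound over the coefficients give stochastic error $O_P\{(\log n/(nh^p))^{1/2}\}$. This proves (5), so $Q_N\in\mathcal H_N$ with probability tending to 1.

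**The weights.** By definition,
$$\psi_N-\psi_0=\nu_{Q_N}(\hat Q_N-Q_0)-R(Q_0,Q_N).$$
Fix a wave $t$, and let sums run over its unreserved units. For a cell $I$ and $C_{t,i}\in I$, put
$$m_I=\frac1{|I|}\int_I\phi_I\,d\nu_{t,Q_N},\qquad\Gamma_I=\frac1{N|I|}\sum_{C_{t,i}\in I}\phi_I\phi_I^\top(C_{t,i}),\qquad w_{t,i}=m_I^\top\Gamma_I^{-1}\phi_I(C_{t,i}).\tag{12}$$
These are measurable given $S$ and $\mathcal F_t$. For the analysis, set the weights to zero if $Q_N\notin\mathcal H_N$ or coverage fails at wave $t$. This changes them only with probability $o(1)$.

Coverage and (6) give $\Gamma_I\succeq\mathrm{Id}/(4B)$. Also, $|m_I|\le C|\nu_{t,Q_N}|(I)/|I|$. Since $V(Q_N)\le C$,
$$\frac1N\sum_iw_{t,i}^2=\sum_I|I|\,m_I^\top\Gamma_I^{-1}m_I\le C,\qquad\max_i|w_{t,i}|\le Cb^{-p/2}.\tag{13}$$

The weights reproduce the integral under $\nu_{t,Q_N}$ of every piecewise polynomial of degree less than $s$. Therefore
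$$\Big|\frac1N\sum_iw_{t,i}Q_{0,t}(C_{t,i})-\int Q_{0,t}\,d\nu_{t,Q_N}\Big|\le Cb^s\Big(\frac1N\sum_i|w_{t,i}|+|\nu_{t,Q_N}|(\mathcal C)\Big)\le Cb^s.$$
With $M_t=N^{-1/2}\sum_iw_{t,i}\{L_i(t)-Q_{0,t}(C_{t,i})\}$, we conclude that
$$\sqrt N(\psi_N-\psi_0)=\sum_tM_t+O_P\big(\sqrt Nb^s+\sqrt N\epsilon_N^\gamma\log^3N\big).\tag{14}$$
Given $S$ and $\mathcal F_t$, the variable $M_t$ has mean zero and variance $\tilde\sigma_t^2\le C$. This proves (a).

**Analysis of first-order approximation.** A sum of independent centered variables, each bounded by $a$, is within $Ca$ in Wasserstein-1 distance of the normal law with the same variance. This follows from the $L^1$ Berry–Esseen theorem [19].

Apply this conditionally at successive waves, using the quantile coupling and fresh randomization. We obtain standard normal variables $G_t$, each independent of $(S,\mathcal F_t,G_1,\ldots,G_{t-1})$. By (13),
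$$E|M_t-\tilde\sigma_tG_t|\le C(Nb^p)^{-1/2}.$$
If $2(\gamma-1)s>p$, all errors are polynomially small, so
$$\sqrt N(\psi_N-\psi_0)=\sum_t\tilde\sigma_tG_t+O_P(N^{-c}).\tag{15}$$
The $G_t$ are independent, although $\tilde\sigma_t$ may depend on earlier ones. By (5) and (13), $\sigma_N=(\sum_t\tilde\sigma_t^2)^{1/2}+O_P(\epsilon_N)$. Cauchy–Schwarz in (15), with $\sum_tG_t^2\sim\chi_T^2$, proves (b).

**Convergence of the variance.** Regard $m_I$ and $\Gamma_I$ as step functions $m$ and $\Gamma$. Write $v_{0,t}=Q_{0,t}(1-Q_{0,t})$. By uniform continuity,
$$\tilde\sigma_t^2=\int v_{0,t}\,m^\top\Gamma^{-1}m+o_P(1).$$
On a smallest admissible cube, $\phi_I$ oscillates by $O(N^{-\beta}/b)=o(1)$. Since $V(Q_N)\le C$, replacing $\nu_{t,Q_N}$ by its histogram changes $m$ by $o(1)$ in $L^2$.

The maps $f\mapsto(|I|^{-1}\int_I\phi_If)_I$ are uniformly bounded on $L^2$. They converge to $fe_1$ for continuous $f$, where $e_1$ is the first unit vector, and hence for all $f\in L^2$. Thus $m\to\rho_te_1$ in $L^2$, in probability.

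The same argument in $L^1$ gives $\Gamma\to\bar h_t\mathrm{Id}$, since the reserved fraction vanishes. As $\Gamma^{-1}$ is bounded, $\tilde\sigma_t^2\to\int v_{0,t}\rho_t^2/\bar h_t$ in probability. The normal limit now follows from (15).

**Local asymptotic normality.** Let $\delta$ be polynomial on each label. The likelihood ratio of $Q_0+\delta/\sqrt N$ to $Q_0$ is
$$\prod_{t,i}(1+N^{-1/2}s_{t,i}),\qquad s_{t,i}=\frac{\delta_t}{v_{0,t}}(C_{t,i})\{L_i(t)-Q_{0,t}(C_{t,i})\}.$$
The $s_{t,i}$ are bounded martingale differences under the original law. The sum of their conditional variances, divided by $N$, converges to
$$\|\delta\|^2=\sum_t\int\delta_t^2\bar h_t/v_{0,t}.$$
A Taylor expansion and the martingale central limit theorem give local asymptotic normality with this norm.

By the mean value theorem and convergence of the gradient,
$$\sqrt N\{\Psi(Q_0+\delta/\sqrt N)-\psi_0\}\to\sum_t\int\rho_t\delta_t.$$
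Polynomials are dense, so this linear functional has squared norm $\sigma^2$. The convolution theorem [20, Theorem 3.11.2] then says that the limit law of any regular estimator has $N(0,\sigma^2)$ as a convolution factor.

By contiguity, coverage and convergence of the design persist under these local alternatives. The proof of (15) and of the variance limit applies to them unchanged. Hence $\psi_N$ is regular. □

## Proof of Theorem 5

### Construction of the network

Let $0\le\varphi\le1$ be a nonzero smooth bump supported inside $[0,1]^p$, with integral $\bar\varphi$. For an integer $J$, partition $[0,1]^p$ into $d=J^p$ equal cubes, called *districts*. Let $\varphi_j$ be the copy of $\varphi$ on district $j$. Fix $a>0$ small enough that, for all $J$ and $\theta\in\{-1,1\}^d$, the following $Q^\theta$ lies in $\mathcal H$:
$$Q_1^\theta(e,w)=\tfrac12+e\,aJ^{-s}\sum_j\theta_j\varphi_j(w),\qquad Q_2^\theta(e,w)=\frac{1+e}3,\qquad e\in\mathcal D=\{0,1\}.$$
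Choose $J$ so that
$$20\le\bar\varphi^2a^2NJ^{-2s-p}\le40,\tag{16}$$
and put $\epsilon=(d/N)^{1/2}\asymp N^{-s/(2s+p)}$.

Fix covariates $W_i$ such that each district and each admissible cube in $[0,1]^p$ holds between half and twice its proportional share of units. Require also that $\sum_i\varphi_j(W_i)\ge\bar\varphi N/(2d)$ for every $j$. Independent uniform points have these properties with probability tending to 1, by Chernoff's bound.

By the Gilbert–Varshamov bound, there is a set $\Theta\subset\{-1,1\}^d$ of size $\lceil e^{d/256}\rceil$ whose normalized Hamming distances are at least $1/4$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[0,1/32]$ and to 0 on $[1/16,1]$. For signs $\omega_\theta$ to be chosen, define
$$U=\sum_{\theta\in\Theta}\omega_\theta\,\chi(\mathrm{dist}(X,\theta)),$$
where $X_j\in\{-1,1\}$ records the majority first-wave response in district $j$, with ties broken by a fixed rule. At most one term is nonzero, so $|U|\le1$.

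In the study, the $A_i(0)$ are independent $\mathrm{Bernoulli}(\eta)$, for a small constant $\eta$. Under $g^*$, everyone has $A_i(0)=1$. In both, the $A_i(1)$ are independent and uniform on $[0,1]$. The summaries are
$$C_{1,i}=(A_i(0),W_i),\qquad C_{2,i}=\big(1\{A_i(1)\le\tfrac12+\epsilon^\gamma U\},\,W_i\big).$$
For $B$ large, the load condition is immediate, and coverage follows from Chernoff's bound.

### Verification of the Cramér condition

**Lemma 2** *For any signs $\omega$ and any product law of $X$, there are uniformly bounded $b_2,b_3$ such that, for all real $\mu$,*
$$\log Ee^{\mu dU}=d\big(\mu EU+b_2\mu^2+1\{r\ge3\}\,b_3\mu^3\big)+O(1+d|\mu|^r).$$

**Proof.** Since $|U|\le1$, the claim is trivial when $|\mu|$ exceeds a fixed small constant. It suffices to prove a cubic expansion with error $O(1+d\mu^4)$ for small $|\mu|$.

Let $\theta_0$ minimize $E\,\mathrm{dist}(X,\theta)$ over $\Theta$. Put $D=\mathrm{dist}(X,\theta_0)$ and $f=\omega_{\theta_0}\chi$. By the triangle inequality, every other element of $\Theta$ has expected distance at least $1/8$. Hoeffding's inequality gives
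$$P\{U\ne f(D)\}\le|\Theta|e^{-d/128}\le2e^{-d/256}.$$
For $|\mu|\le1/1024$, replacing $U$ by $f(D)$ therefore changes both $\log Ee^{\mu dU}$ and $dEU$ by $O(1)$.

The variable $dD$ is a sum of independent Bernoulli variables. Thus $\Lambda(y)=d^{-1}\log Ee^{ydD}$ has uniformly bounded derivatives of each fixed positive order. For small $\mu$, the equation $y=\mu f'(\Lambda'(y))$ has a unique solution $y(\mu)$ by contraction, and its derivatives are uniformly bounded.

Write $x=\Lambda'(y)$, and let $E_y$ denote expectation after tilting by $e^{ydD}$. Then
$$Ee^{\mu df(D)}=e^{dG(\mu)}\,E_y\exp\big[\mu d\{f(D)-f(x)-f'(x)(D-x)\}\big],$$
where $G(\mu)=\Lambda(y)-yx+\mu f(x)$. The exponent in the last factor is at most $C|\mu|d(D-x)^2$ in absolute value. Under the tilt, $D$ is still an average of independent Bernoulli variables, with mean $x$. By Hoeffding's inequality, that factor is bounded above and below by positive constants for small $|\mu|$.

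Finally, $G$ has four bounded derivatives, $G(0)=0$, and $G'(0)=f(ED)=Ef(D)+O(1/d)$. Taylor's theorem proves the lemma. □

Let $Q$ be any measurable regression. Under $g^*$, the vector $X$ has a product law. Given the first wave, the final responses are independent with means $\bar q_i+\Delta_i\epsilon^\gamma U$. Here $\bar q_i$ and $\Delta_i$ are the average and the difference of $Q_2(1,W_i)$ and $Q_2(0,W_i)$.

Expanding $\sum_i\log\{1+(e^\lambda-1)(\bar q_i+\Delta_ix)\}$ in $x$ gives, for $|\lambda|\le1$,
$$\log E_Q^*(e^{\lambda NZ}\mid L(1))=NF_0(\lambda)+N\epsilon^\gamma UF_1(\lambda)+O(N\epsilon^{2\gamma}\lambda^2).$$
The functions $F_0,F_1$ are nonrandom, vanish at zero, and have four uniformly bounded derivatives. Since $\epsilon\le N^{-1/4}$, the error is at most $CN^{1/r}\lambda^2\le C(1+N|\lambda|^r)$.

Apply Lemma 2 with $\mu=\epsilon^{-2/r}F_1(\lambda)$. Since $d=N\epsilon^2$, we have $d|\mu|^r\le CN|\lambda|^r$. Up to $O(1+N|\lambda|^r)$, it follows that $\log E_Q^*e^{\lambda NZ}$ equals
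$$N\big\{F_0+\epsilon^\gamma(EU)F_1+b_2\epsilon^{2-4/r}F_1^2+1\{r\ge3\}\,b_3\epsilon^{2-6/r}F_1^3\big\}(\lambda).$$
Every power of $\epsilon$ that occurs is nonnegative. The function in braces therefore has four bounded derivatives. It vanishes at zero, where its derivative is $\Psi(Q)$. Taylor's theorem gives (3).

**Asymptotic normality of $Z$.** Given $L(1)$, the variable $\sqrt N\{Z-E_Q^*(Z\mid L(1))\}$ is asymptotically normal. Its variance is $N^{-1}\sum_i\bar q_i(1-\bar q_i)+o(1)$, whose leading term is nonrandom and bounded below.

The rest of $\sqrt N(Z-\Psi(Q))$ is a bounded nonrandom multiple of
$$\sqrt d(U-EU)=f'(ED)\sqrt d(D-ED)+o_P(1).$$
The leading term is a function of $L(1)$ and a sum of $d$ independent terms of size $O(d^{-1/2})$. The two parts are thus asymptotically independent and normal, uniformly over $\mathcal H$.

### The lower bound

Under $Q^\theta$ and $g^*$, Hoeffding's inequality and (16) give
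$$P(X_j\ne\theta_j)\le\exp(-\bar\varphi^2a^2NJ^{-2s-p}/4)\le e^{-5}<1/64.$$
Hence $\mathrm{dist}(X,\theta)\le1/32$ with probability tending to 1. Uniformly over $\theta\in\Theta$ and the signs,
$$\Psi(Q^\theta)=\tfrac12+\tfrac13\epsilon^\gamma\{\omega_\theta+o(1)\}.\tag{17}$$

Let $p_\theta$ be the density of the observed $(A(0),L(1))$ under $Q^\theta$, and $p_0$ its density when $Q_1\equiv1/2$. Neither depends on the signs. By (16), we can fix $\eta$ so small that
$$\int p_\theta^2/p_0\le(1+4\eta a^2J^{-2s})^N\le e^{d/512}.$$
For independent fair signs, Cauchy–Schwarz gives
$$E_\omega\Big\|\frac1{|\Theta|}\sum_\theta\omega_\theta p_\theta\Big\|_1\le\Big(\frac{e^{d/512}}{|\Theta|}\Big)^{1/2}\le e^{-d/1024}.$$
Fix signs satisfying this bound. They are part of the known network.

Given the first wave, the law of the remaining data does not depend on $\theta$. Thus every guess $\hat\omega(O)\in\{-1,1\}$ satisfies
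$$|\Theta|^{-1}\sum_\theta\omega_\theta E_\theta\hat\omega\le e^{-d/1024},$$
and is wrong with average probability at least $1/2-o(1)$. Take $\hat\omega$ to be the sign of $\hat\psi-1/2$. By (17), for some $\theta$, the error of $\hat\psi$ is at least $\epsilon^\gamma/4$ with probability at least $1/2-o(1)$.

For the term $N^{-1/2}$, fix $Q_1$ and compare $Q_2\equiv1/2$ with $Q_2\equiv1/2+c/\sqrt N$. The targets differ by $c/\sqrt N$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, the error is then at least $c/(2\sqrt N)$ with probability at least $1/4$. Taking the larger of the two lower bounds completes the proof. □

## Notation index

- $\mathcal H$, $\mathcal N$, $\mathcal H_N$: Hölder model, fixed neighborhood of $Q_0$, and shrinking neighborhood within the model.
- $Z$, $\Psi(Q)$: counterfactual community outcome and its mean.
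- $\nu_Q$, $V(Q)$, $R(Q',Q)$: gradient, its size, and the remainder.
- $r$, $\gamma$: orders of the Cramér condition and of the remainder.
- $I$, $b$, $\phi_I$: cell, its side, and its polynomial basis.
- $S$, $Q_N$, $\hat Q_N$, $\psi_N$: extracted sample, pilot, undersmoothed fit, and estimator.
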